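# A short proof of Tamir's approximation schemes for locating a discrete tree-shaped facility

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an $n$-node tree with positive integer edge lengths and nonnegative integer node weights, a subtree made of whole edges is to be selected. Its length is bounded from above (below), and the sum of the weighted distances of the nodes from it is to be minimized (maximized). Tamir showed that, for $0<\varepsilon\le 1$, both problems can be solved within relative error $\varepsilon$ in $O(n^2/\varepsilon)$ arithmetic operations. We give a short, self-contained proof. It uses no preliminary constant-factor approximation, and one rounding argument serves both problems. The same bound follows when the weighted distances are replaced by nonnegative, nondecreasing, integer-valued functions of the distances that can be evaluated in constant time.

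*Keywords:* Facility location; Tree-shaped facility; Knapsack problems; Scaling

## 1. Introduction

Consider a tree network $T=(V,E)$ on $n$ nodes. Every edge has a positive integer length, and every node $v$ has a nonnegative integer weight $w_v$. By a *subtree* we always mean a discrete one: a nonempty connected set of nodes, together with the edges between them. Write $L(Y)$ for the total edge length of a subtree $Y$, write $d(v,Y)$ for the distance from $v$ to the nearest node of $Y$, and put
$$F(Y)=\sum_{v\in V}w_v\,d(v,Y).$$
For an integer $A$ with $0\le A\le L(T)$, the two location models are
$$\text{Min } F(Y)\quad\text{s.t. } L(Y)\le A,\quad Y \text{ a subtree of } T, \tag{1.1}$$
$$\text{Max } F(Y)\quad\text{s.t. } L(Y)\ge A,\quad Y \text{ a subtree of } T. \tag{1.2}$$
If $F^*$ is the optimal value, a $(1+\varepsilon)$*-approximation* for (1.1) is a feasible $Y$ with $F(Y)\le(1+\varepsilon)F^*$. A $(1-\varepsilon)$*-approximation* for (1.2) is a feasible $Y$ with $F(Y)\ge(1-\varepsilon)F^*$. Throughout, $0<\varepsilon\le1$, and comparisons and arithmetic operations, including rounding down, take unit time.

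Minieka [10] studied facilities that may contain parts of edges. Hakimi et al. [3] observed that the discrete models contain knapsack problems and are therefore NP-hard. Tamir [14] gave $O(n^2/\varepsilon)$ approximation schemes for both. Most of his proof is spent on estimating $F^*$ within a factor of two. For minimization he uses a continuous relaxation and a two-phase procedure with critical edges. For maximization he uses a different greedy procedure and another relaxation. The estimate then sets the cell size for the interval partitioning method of [13].

We reprove the $O(n^2/\varepsilon)$ bound for both models without these heuristics and relaxations, and without interval partitioning. The costs are rounded to multiples of a unit $\delta$, the rounded problem is solved exactly, and $\delta$ is halved until the rounded optimum is large. A large rounded optimum certifies the required accuracy. The exact algorithm takes time proportional to the rounded optimum, so all the runs together cost a constant multiple of the bound for the last one.

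The ingredients have precedents. Rounding goes back to Ibarra and Kim [6]. Our recursion is a depth-first form of the one of Johnson and Niemi [7] (see also [1]), evaluated in order of increasing cost as in Hassin [4]. The centroid decomposition is used as in [12, 14]. General ways of obtaining or accelerating approximation schemes appear in [8, 11].

The closest precedent for the halving argument is Holzmüller's scheme [5] for restricted shortest paths, where successive scales also give a geometric sum of running times. His scheme, or that of Ergun et al. [2], could be applied to the acyclic graph underlying our minimization recursion. It has three stages: a bottleneck estimate taken from [9], a search with truncated dynamic programs that tightens the estimate, and a final approximation run. Proposition 2.2 simplifies this method. It calls one untruncated routine, maintains no upper or lower bounds, needs no separate final run, and covers maximization as well. Our contribution is this form of the argument and its application to (1.1), (1.2) and the nonlinear objectives of Section 4. No cited result is used in the proofs.

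### 1.1. Notation and preprocessing

Let $K$ be a subtree with $m$ nodes, and let $r\in K$. The *restricted problem* $(K,r)$ is (1.1) or (1.2) with the additional requirement $r\in Y\subseteq K$.

Root the whole tree $T$ at $r$, and count each node among its own descendants. For $v\ne r$, let $a_v$ be the length of the edge from $v$ to its parent, let $W_v$ be the total weight of the descendants of $v$ in $T$, and set $p_v=a_vW_v$. If $r\in Y$, the path from a node $u$ to $Y$ uses the edge above $v$ exactly when $v\notin Y$ and $u$ is a descendant of $v$. Hence
$$F(Y)=\sum_{v\notin Y}p_v. \tag{1.3}$$

Number the nodes of $K$ as $1,\dots,m$ in depth-first preorder, starting at $r$. The descendants of $j$ in $K$ form an interval $V_j=\{j,\dots,j+n_j-1\}$. All these data can be computed in $O(n)$ time. For any vector $x$ we write $x(S)=\sum_{j\in S}x_j$.

Call $S\subseteq\{2,\dots,m\}$ *closed* if $V_j\subseteq S$ for every $j\in S$. The subtrees $Y$ with $r\in Y\subseteq K$ are precisely the sets $K\setminus S$ with $S$ closed, and for them
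$$L(Y)=L(K)-a(S),\qquad F(Y)=F(K)+p(S). \tag{1.4}$$
Set $B=L(K)-A$.

Let $\mathcal C_j$ be the family of closed subsets of $\{j,\dots,m\}$, so that $\mathcal C_{m+1}=\{\emptyset\}$. A member of $\mathcal C_j$ either omits $j$ or contains all of $V_j$. Thus
$$\mathcal C_j=\mathcal C_{j+1}\cup\{V_j\cup S: S\in\mathcal C_{j+n_j}\},\qquad j=2,\dots,m. \tag{1.5}$$

## 2. The minimization model

By (1.4), the restricted version of (1.1) is, apart from the constant $F(K)$ in the objective,
$$\text{Min } p(S)\quad\text{s.t. } a(S)\ge B,\quad S\in\mathcal C_2. \tag{2.1}$$
It is feasible, because $Y=\{r\}$ has length zero.

### 2.1. An exact algorithm

**Proposition 2.1.** *With any nonnegative integer vector $q$ in place of $p$, an optimal set for (2.1) and the optimal value $z$ can be found in $O(m(z+1))$ time.*

**Proof.** Define
$$g(j,k)=\max\{a(S): S\in\mathcal C_j,\ q(S)\le k\}.$$
Then $g(j,k)=-\infty$ for $k<0$, and $g(m+1,k)=0$ for $k\ge0$. By (1.5), the other entries satisfy
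$$g(j,k)=\max\{\,g(j+1,k),\ a(V_j)+g(j+n_j,\,k-q(V_j))\,\}.$$
The numbers $a(V_j)$ and $q(V_j)$ are obtained from prefix sums in $O(m)$ time. Compute the columns $k=0,1,2,\dots$ in turn, each in the order $j=m,\dots,2$, and stop as soon as $g(2,k)\ge B$. This happens exactly at $k=z$. Each column takes $O(m)$ time, and tracing back from $g(2,z)$ gives an optimal set. $\square$

### 2.2. A $(1+\varepsilon)$-approximation scheme

The next algorithm uses nothing about the problem except the running time in Proposition 2.1. We describe it for an arbitrary nonempty family $\mathcal F$ of subsets of $\{2,\dots,m\}$, and for either direction of optimization.

Let $p$ be a nonnegative integer vector, and let $P^*$ be the optimum of $p(S)$ over $\mathcal F$. For $\delta>0$, let $z_\delta$ and $S_\delta$ be the optimal value and an optimal set for the rounded costs $q_j=\lfloor p_j/\delta\rfloor$. To *try* $\delta$ is to compute $z_\delta$ and $S_\delta$.

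**The Halving Algorithm**

*Step 1:* Try the distinct positive numbers among $1,p_2,\dots,p_m$ in decreasing order, until a value $\delta$ with $z_\delta>0$ is found. If there is none, return $S_1$.

*Step 2:* While $z_\delta<m/\varepsilon$, replace $\delta$ by $\delta/2$ and try it. Then return $S_\delta$.

**Proposition 2.2.** *Suppose that each trial takes $O(m(z_\delta+1))$ time. Then, for minimization as well as maximization, the Halving Algorithm returns in $O(m^2/\varepsilon)$ time a set $S\in\mathcal F$ with $|p(S)-P^*|\le\varepsilon P^*$.*

**Proof.** Every $S$ satisfies $\delta q(S)\le p(S)\le\delta q(S)+\delta m$. Optimizing over $\mathcal F$, and also taking $S=S_\delta$, we find that
$$P^*\text{ and }p(S_\delta)\text{ both lie in }[\,\delta z_\delta,\ \delta z_\delta+\delta m\,]. \tag{2.2}$$

Sorting and the trials with $z_\delta=0$ in Step 1 take $O(m^2)$ time. If Step 1 returns $S_1$, this set is optimal, since $q=p$ when $\delta=1$. Otherwise let $\tau$ be the value found in Step 1. Then $P^*/\tau\ge z_\tau\ge1$. By (2.2), $z_\delta\ge P^*/\delta-m$, so Step 2 terminates, say at $\delta=\sigma$. The error is at most
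$$\sigma m\le\varepsilon\sigma z_\sigma\le\varepsilon P^*.$$

To bound the time, we first check that $z_{2\sigma}<m/\varepsilon$. If $\sigma<\tau$, this is why $2\sigma$ was halved. If $\sigma=\tau$, then $z_{2\sigma}=0$. Indeed, whether $z_\delta$ vanishes depends only on the support $\{j:p_j\ge\delta\}$ of $q$. For $\delta=2\tau$, this support is either empty or the same as in a trial preceding $\tau$.

Applying (2.2) with $\delta=2\sigma$ now gives
$$P^*/\sigma\le 2(m/\varepsilon+m)\le4m/\varepsilon.$$
Each of the trials $\delta=\tau,\tau/2,\dots,\sigma$ has $P^*/\delta\ge1$, and so takes $O(mP^*/\delta)$ time. These bounds form a geometric progression, whose sum is $O(mP^*/\sigma)=O(m^2/\varepsilon)$. $\square$

**Theorem 2.3.** *For $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation for (1.1) can be found in $O(n^2/\varepsilon)$ time.*

**Proof.** Apply Propositions 2.1 and 2.2 to the feasible sets of (2.1). Adding the constant $F(K)\ge0$ does not increase the relative error. Hence any restricted problem $(K,r)$ can be solved within relative error $\varepsilon$ in $O(n+m^2/\varepsilon)$ time.

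Starting with $K=T$, choose a *centroid* $r$ of $K$, that is, a node whose removal leaves components of at most $m/2$ nodes each. (Root $K$ anywhere and take a deepest node with more than $m/2$ descendants.) Approximate $(K,r)$, and recurse on the components of $K-r$. Return the best of the subtrees obtained.

A subtree of $K$ either contains $r$ or lies in one component of $K-r$. An optimal subtree for (1.1) is therefore feasible for one of the restricted problems, and the output has relative error at most $\varepsilon$.

Every node is chosen as a centroid once, so there are $n$ restricted problems. Finding the centroids and components, preprocessing, and evaluating the candidates by (1.3) take $O(n^2)$ time in all. The subtrees $K$ at depth $i$ of the recursion are disjoint and have at most $n/2^i$ nodes each. Consequently
$$\sum_K|K|^2\le\sum_{i\ge0}n\cdot\frac n{2^i}=2n^2,$$
and the total time is $O(n^2/\varepsilon)$. $\square$

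## 3. The maximization model

Only the exact algorithm has to be changed. By (1.4), the restricted version of (1.2) becomes
$$\text{Max } p(S)\quad\text{s.t. } a(S)\le B,\quad S\in\mathcal C_2, \tag{3.1}$$
which is feasible if and only if $B\ge0$.

**Proposition 3.1.** *Let $B\ge0$. With any nonnegative integer vector $q$ in place of $p$, an optimal set for (3.1) and the optimal value $z$ can be found in $O(m(z+1))$ time.*

**Proof.** Define
$$h(j,k)=\min\{a(S):S\in\mathcal C_j,\ q(S)\ge k\}.$$
Then $h(j,k)=0$ for $k\le0$, and $h(m+1,k)=+\infty$ for $k>0$. By (1.5), the other entries satisfy
$$h(j,k)=\min\{\,h(j+1,k),\ a(V_j)+h(j+n_j,\,k-q(V_j))\,\}.$$
Compute the columns $k=1,2,\dots$ as before, and stop as soon as $h(2,k)>B$. This happens exactly at $k=z+1$. Tracing back from $h(2,z)$ gives an optimal set. $\square$

**Theorem 3.2.** *For $0<\varepsilon\le1$, a $(1-\varepsilon)$-approximation for (1.2) can be found in $O(n^2/\varepsilon)$ time.*

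**Proof.** Follow the proof of Theorem 2.3, using (3.1) and Proposition 3.1, and skipping the restricted problems with $B<0$. That proof does not otherwise depend on the direction of optimization. $\square$

Taking $K=T$ and omitting the centroid recursion gives the same bound, in both models, when the facility must contain a prescribed node.

## 4. Final comments

The linearity of $F$ was used only to obtain (1.3). Tamir [14, Section 4] also considers minimizing a sum of nondecreasing functions of the distances, as in covering models. Lacking a constant-factor initial estimate, he obtains the bound $O(n^3/\varepsilon)$. Since the Halving Algorithm needs no such estimate, it saves a factor of $n$.

**Proposition 4.1.** *Theorems 2.3 and 3.2 remain true for $F(Y)=\sum_{x\in V}f_x(d(x,Y))$, where each $f_x$ is nonnegative, nondecreasing and integer-valued, and can be evaluated in constant time.*

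**Proof.** For adjacent nodes $u,v$, put
$$p(u,v)=\sum_x\big[f_x(d(x,u))-f_x(d(x,v))\big],$$
where $x$ ranges over the nodes on the side of the edge $uv$ that contains $v$. These numbers are nonnegative integers. One traversal of $T$ from each node $x$ computes all of them in $O(n^2)$ total time.

Given a root $r$, set $p_v=p(u,v)$, where $u$ is the parent of $v$. If $r\in Y$, the terms belonging to $x$ telescope along the path from $x$ to $Y$, and so
$$F(Y)=\sum_x f_x(0)+\sum_{v\notin Y}p_v.$$
This identity replaces (1.3). It gives (1.4) with $F(K)\ge0$, and the rest of the proofs is unchanged. $\square$

All results here concern discrete subtrees, as do the main schemes of [14]. We have not treated the variant with a partial edge that is mentioned in the final section of that paper.
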